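\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Downsampling Weighted Graphs:\\ The Approximation Thresholds at Distances Two and Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph can be downsampled by keeping a maximal set of nodes at pairwise distance greater than $k$. When nodes carry relevance scores, this set should be as heavy as possible. The method of Bacciu, Conte and Landolfi guarantees a ratio of $(\Delta+1)^k$ on graphs of maximum degree $\Delta$, and recent algorithms for claw-free graphs give $(\frac14+o(1))\Delta^{\lceil k/2\rceil}$.

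We determine the best ratio attainable in randomized polynomial time for $k=2$ and $k=3$, including its leading constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is $(\frac18+o(1))\Delta$ and $(\frac1{24}+o(1))\Delta^2$, respectively. For larger $k$ we lower the coefficient $\frac14$ to $\frac1{16}$ if $k$ is odd and to $\frac18$ if $k$ is even, and we prove lower bounds of the same order in $\Delta$. All the algorithms come from one rounding theorem for claw-free graphs of polynomially bounded degree.
\end{abstract}

\section{Introduction}

Downsampling replaces a datum by a small, evenly spread set of its points. Bacciu, Conte and Landolfi~\cite{BCL} carried this operation over to graphs: they select a maximal $k$-independent set and contract every other node into a nearby selected one. Any such set preserves connectivity and distorts distances by a bounded amount. The freedom left in the choice can therefore be spent on retaining relevant nodes, that is, on maximizing the total weight of the selection.

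Their guarantee~\cite[Theorem~3]{BCL} is an approximation ratio of $\Delta_k$, the largest number of lazy walks of length $k$ leaving a node. This equals $(\Delta+1)^k$ on a $\Delta$-regular graph. Better ratios follow from work on related problems. A $k$-hop neighborhood contains at most $(1+o(1))\Delta^{\lceil k/2\rceil}$ nodes of any solution, so a greedy selection attains that ratio~\cite{KLP}. The same fact makes the algorithms of Hajiaghayi and Mittal~\cite{HM} and Hu et al.~\cite{Hu} applicable, and they gain a further factor of four. To our knowledge this is the best published guarantee for $k\ge2$.

The factor four is optimal if one only knows a bound on the independent sets inside a neighborhood. Graph powers have two more properties. First, their neighborhoods are only polynomially larger than the bound on those independent sets. Second, when $k$ is odd, a conflict occurs across an edge whose two sides compete for one unit of fractional mass. We turn both properties into better ratios, and show that for $k=2,3$ nothing more can be gained. Table~\ref{tab} compares the bounds.

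Our contributions are as follows.
\begin{itemize}
\item We give a rounding algorithm (Section~\ref{sec:alg}) with ratio $(\frac1{4b}+o(1))K$ on graphs whose neighborhoods have independence number at most $K$ and size at most $K^{b/(b-1)}$, for every integer $b\ge2$ (Theorem~\ref{th:round}).
\item We replace the ratio $\Delta_k$ by $(\frac1{16}+o(1))\Delta_{\lceil k/2\rceil}$ for odd $k$ and by $(\frac18+o(1))\Delta_{k/2}$ for even $k$. For $k=3$ we obtain $(\frac1{24}+o(1))\Delta^2$, six times better than was known (Theorem~\ref{th:ratio}).
\item We prove hardness results with explicit constants for every $k\ge2$. They match the algorithm for $k=2$ and $k=3$ (Theorem~\ref{th:hard} and Corollary~\ref{cor:main}).
\end{itemize}
The degree bound is a large constant throughout, and $o(1)$ refers to its growth. The running time is polynomial for each fixed bound, but with very large constants. We do not retain the parallel efficiency of~\cite{BCL}.

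\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lcccc}
\toprule
 & $k=2$ & $k=3$ & even $k\ge4$ & odd $k\ge5$\\
\midrule
Walk-based ranking \cite{BCL} & $\Delta^2$ & $\Delta^3$ & $\Delta^k$ & $\Delta^k$\\
Greedy, cf.\ \cite{KLP} & $\Delta$ & $\Delta^2$ & $\Delta^h$ & $\Delta^h$\\
Claw-free algorithms \cite{HM,Hu} & $\Delta/4$ & $\Delta^2/4$ & $\Delta^h/4$ & $\Delta^h/4$\\
\midrule
Our algorithm & $\Delta/8$ & $\Delta^2/24$ & $\Delta^h/8$ & $\Delta^h/16$\\
Our lower bound & $\Delta/8$ & $\Delta^2/24$ & $\Delta^h/(2k+4)$ & $\Delta^h/(4k+12)$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios up to a factor $1+o(1)$, where $h=\lceil k/2\rceil$.}
\label{tab}
\end{table}

\section{Notation and Definitions}

Let $G=(V,E)$ be a simple graph with $n$ nodes, adjacency matrix $\mathbf A$, and positive rational node weights $x$. For a vector $x$ and a set $S$ we write $x(S)=\sum_{v\in S}x_v$. The ball of radius $j$ around $v$ in $G$ is $N_j[v]$. The power $G^k$ joins distinct nodes at distance at most $k$. Its independent sets are called \emph{$k$-independent}, and $\alpha(G^k)$ is their maximum weight. An algorithm has \emph{ratio} $\rho$ if its output weighs at least $1/\rho$ times the optimum. We put
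\[
r=\lfloor k/2\rfloor,\qquad h=\lceil k/2\rceil,\qquad \Delta_j=\max_{v}\,[(\mathbf A+\mathbf I)^j\mathbf 1]_v .
\]
If all degrees are at most $\Delta$, then $|N_j[v]|\le\Delta_j\le(\Delta+1)^j$. For a ranking $\pi$ of the nodes, $k\text{-MIS}(G,V,\pi)$ is the set obtained by scanning the nodes in that order and keeping each one that is more than $k$ hops from those already kept.

Most arguments take place in a conflict graph $\Gamma$ on $V$, which in the application is $G^k$. The symbols $N(\cdot)$ and $N[\cdot]$ without subscript denote open and closed neighborhoods in $\Gamma$. For a set of nodes they denote the union of the neighborhoods of its members. Given $z\in\mathbb R_{\ge0}^V$, let
\[
e(A,B)=\sum_{u\in A}z_u\,z(N(u)\cap B),\qquad e(A)=e(A,A).
\]

\begin{definition}
Let $b,R\ge2$ be integers and $K=R^{b-1}$. We call $\Gamma$ a \emph{$(b,R)$-graph} if every $N[v]$ has at most $KR$ nodes and contains no independent set of more than $K$ nodes.
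\end{definition}

\section{Graph Coarsening with Shared Anchors}\label{sec:alg}

We solve a linear relaxation and round it in steps. Each step commits to an independent set and discards its neighbors, while a quadratic potential measures the value of what remains. This outline follows~\cite{HM}. The gain comes from the way the committed sets are chosen.

\paragraph{Local relaxation.}
A \emph{local solution} assigns to every ball of radius $5$ in $\Gamma$ a probability distribution on its independent subsets, so that any two distributions induce the same distribution on the intersection of their balls. We write $X$ for the random set. Although $X$ need not exist globally, any event determined inside one ball has a well-defined probability. Let $y_v=\Pr[v\in X]$. In a $(b,R)$-graph, $y(N[v])\le K$ for every node, and every clique has $y$-mass at most $1$.

For fixed $b$ and $R$, maximizing $\sum_vx_vy_v$ is a linear program of polynomial size, with value at least $\alpha(\Gamma)$.

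\begin{definition}
A $(b,R)$-graph has \emph{interaction at most $\kappa$} if every local solution and every $a\in\mathbb R^V_{\ge0}$ satisfy
\begin{equation}\label{eq:inter}
\sum_{u}\sum_{v\in N(u)}a_ua_v\,y_uy_v\le\kappa K\sum_v a_v^2y_v .
\end{equation}
\end{definition}
The interaction is always at most $1$, since $2a_ua_v\le a_u^2+a_v^2$.

\paragraph{Rounding algorithm.}
The nodes are split into bands of comparable weight, and Algorithm~\ref{alg} treats one band $U$, scaled so that $x_v=a_v^2\le1$. It maintains integer multiplicities $s_v$, which determine
\[
z_v=s_vz_v^0,\qquad\text{where } z^0_v=\frac{a_vy_v}{\kappa K},\qquad\text{and}\qquad \rho_v=a_v-z(N(v)).
\]
Outside $U$ we set $z_v=0$. The parameter $\xi>0$ is a small constant, and $\ell(s)=\sum_{i=2}^s1/i$.

\begin{algorithm}[h]
\caption{Rounding of a band $U$. Returns an independent set $I\subseteq U$.}
\label{alg}
\begin{algorithmic}[1]
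\State $I\gets\emptyset$; \ $s_v\gets1$ for all $v\in U$
\While{$z\ne0$}
\If{some $v$ has $s_v>0$ and $\rho_v<\xi\ell(s_v)$} $s_v\gets s_v-1$
\ElsIf{some $v$ has $s_v>0$ and $\rho_v>\xi(\ell(s_v)+1)$} $s_v\gets s_v+1$
\Else
\State find $S$ by Lemma~\ref{lem:cheap}
\State $I\gets I\cup S$; \ $s_v\gets0$ for all $v\in N[S]\cap U$
\EndIf
\EndWhile
\State\Return $I$
\end{algorithmic}
\end{algorithm}

Committing to $S$ costs roughly $e(N[S])$ in potential. For one node $v$, removing the neighborhoods of $b$ suitable neighbors, its \emph{anchors}, leaves a part of $N(v)$ that costs at most about $x_v/(4b)$. The neighborhoods of the anchors must also be paid for. We make this second cost negligible by finding an independent set with far more nodes than anchors.

\paragraph{From a solution to a ranking.}
We rank the nodes of the computed set first and the others arbitrarily. Then $k\text{-MIS}(G,V,\pi)$ is a maximal $k$-independent set containing the computed one. The contraction of~\cite{BCL} applies to it, with its guarantees on distances and connectivity.

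\section{Theoretical Analysis and Results}\label{sec:theory}

Complete proofs are in the Supplementary Material. To \emph{find} an object means to compute it by a randomized algorithm that is always correct and takes expected polynomial time when $R$ and the other constants are fixed.

\paragraph{Structure of graph powers.}
These are the only properties of $G^k$ that the algorithm uses.

\begin{proposition}\label{prop:power}
If $\Delta_h\le R$, then $G^k$ is a $(2,R)$-graph. If all degrees of $G$ are less than $R$, then $G^3$ is a $(3,R)$-graph. In both cases, the interaction is at most $\frac12$ when the power is odd.
\end{proposition}

\paragraph{Cost of a commitment.}
In the next two lemmas, $\Gamma$ is a $(b,R)$-graph with a given local solution. The first lemma is the core of the analysis, and it is where the size $KR$ of the neighborhoods determines the number $b$ of anchors.

\begin{lemma}[Shared anchors]\label{lem:anchors}
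Fix $b\ge2$, $c\in(0,1]$ and an integer $L\ge1$, and let $R$ be sufficiently large. Let $H\neq\emptyset$ be the formal disjoint union of node sets $H_1,\dots,H_b$. Suppose that every node $v$ of a set $W$ has $y_v\ge c/R$ and has anchors $\phi_j(v)\in H_j\cap N(v)$ for $1\le j\le b$. If $y(W)\ge cK|H|$, we can find a nonempty independent set $S\subseteq W$ whose set of anchors $\phi(S)\subseteq H$ has size at most $|S|/L$.
\end{lemma}

\begin{lemma}[Cheap sets]\label{lem:cheap}
Fix $b\ge2$, $c\in(0,1]$ and $\xi\le\frac12$ with $1/\xi\in\mathbb N$, and let $R$ be sufficiently large. Let $z\neq0$ be a nonnegative vector such that every $v$ in its support satisfies
\[
y_v\ge c/R,\qquad z_v\le y_v/(cK),\qquad z(N(v))\le1 .
\]
We can find a nonempty independent subset $S$ of the support with
\[
e(N[S])\le\sum_{v\in S}\Big(\frac{z(N(v))^2}{4b}+11\xi\Big).
\]
\end{lemma}

\paragraph{Bounds on the total weight.}
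Adding up the costs of all commitments gives a general guarantee, and Proposition~\ref{prop:power} turns it into our main result.

\begin{theorem}\label{th:round}
Fix an integer $b\ge2$, $\kappa\in\{\frac12,1\}$ and $\eps>0$, and let $R$ be sufficiently large. In a weighted $(b,R)$-graph $\Gamma$ of interaction at most $\kappa$, we can find an independent set $I$ with
\[
\alpha(\Gamma)\le\Big(\frac{\kappa}{4b}+\eps\Big)K\,x(I).
\]
\end{theorem}

\begin{theorem}\label{th:ratio}
Fix $k\ge2$, $\eps>0$ and a sufficiently large integer $D$. Given a weighted graph $G$ with $\Delta_{\lceil k/2\rceil}\le D$, we can find a ranking $\pi$ such that $S=k\textnormal{-MIS}(G,V,\pi)$ satisfies
\[
x(S)\ge\frac{\alpha(G^k)}{(c_k+\eps)D},
\qquad
c_k=\begin{cases}1/8&\text{if $k$ is even,}\\ 1/16&\text{if $k$ is odd.}\end{cases}
\]
If $k=3$ and the maximum degree $\Delta$ satisfies $(\Delta+1)^2\le D$, the same holds with $c_3=1/24$.
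\end{theorem}

\paragraph{Optimality.}
The following lower bound uses only two distinct node weights.

\begin{theorem}\label{th:hard}
Fix $k\ge2$, $\eps>0$ and a sufficiently large $\Delta$. Let $c_k'=1/(2k+4)$ for even $k$ and $c_k'=1/(4k+12)$ for odd $k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm attains, with probability at least $2/3$, the ratio $(c'_k-\eps)\Delta^{\lceil k/2\rceil}$ for maximum-weight $k$-independent set on graphs of maximum degree at most $\Delta$.
\end{theorem}

Since $c_2'=1/8$ and $c_3'=1/24$, taking $D=(\Delta+1)^h$ in Theorem~\ref{th:ratio} settles two cases.

\begin{corollary}\label{cor:main}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio attainable in randomized polynomial time for maximum-weight $k$-independent set is $(\frac18+o(1))\Delta$ for $k=2$ and $(\frac1{24}+o(1))\Delta^2$ for $k=3$.
\end{corollary}

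The dependence on $b$ in Theorem~\ref{th:round} is optimal as well.

\begin{corollary}\label{cor:pack}
Fix an integer $b\ge2$. Consider weighted set packing with sets of size at most $K=R^{b-1}$ and every element in at most $R$ sets. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio attainable in randomized polynomial time is $(\frac1{4b}+o(1))K$.
\end{corollary}

\section{Related Works}

\paragraph{$k$-Independent sets.}
The weight bounds of~\cite{BCL} extend the greedy rules of Sakai et al.~\cite{STY}. For unit weights, Katsikarelis et al.~\cite{KLP} proved that greedy algorithms have ratio $O(\Delta^h)$, and that ratio $\Delta^{h-\eps}$ is hard for $k\ge3$. The bound on independent sets in Proposition~\ref{prop:power} is essentially theirs, as is the use of trees to lower degrees in a reduction. Theorem~\ref{th:hard} removes the loss in the exponent, but it needs weights. The case $k=1$ behaves differently, since ratios $o(\Delta)$ are possible there~\cite{BGG}.

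\paragraph{Claw-free graphs and set packing.}
For graphs with no induced star of $K+1$ leaves, Berman~\cite{Ber} obtained a ratio of about $K/2$. The closest works to ours are~\cite{HM,Hu}, which reach the optimal $(\frac14+o(1))K$. Both use local distributions and weight classes separated by gaps. A penalized quadratic potential of Motzkin--Straus type~\cite{MS}, improved coordinatewise between commitments, appears in~\cite{HM}. What we add are Lemmas~\ref{lem:anchors} and~\ref{lem:cheap} and the interaction bound for odd powers.

Two other ideas lie behind Lemma~\ref{lem:anchors}. Restricting a neighborhood to a random independent subset and reweighting the survivors goes back to Johansson's coloring method, described in~\cite{BGG}. Without the independence requirement, the lemma asks for a small subhypergraph of large average degree, a problem studied for graphs by Janzer et al.~\cite{JST}.

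\paragraph{Hardness of approximation.}
Our reduction uses the sparsification of Lee and Manurangsi~\cite{LM} and the encoding of labels by slopes of lines due to Lee, Svensson and Thiery~\cite{LST}. Minzer and Zheng~\cite{MZ} combined these with their constraint satisfaction theorem, at arity four, to obtain hardness $K/8$ for set packing. For $k=2$, our proof is that argument with added control on how often an element occurs. For odd $k$ we give a new gadget, in which conflicts run across edges.

\section{Conclusions}

We improved the weight guarantee of $k$-independent downsampling for every $k\ge2$ and large degree, and found the optimal leading constants for $k=2$ and $k=3$. For $k\ge4$ our upper and lower bounds differ by a factor linear in $k$, and the right constant remains open. It is also open whether the same thresholds hold for unit weights, and how much of the gain is available to algorithms fast enough for a pooling layer.

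\appendix
\begin{center}\LARGE\bf Supplementary Material\end{center}

\section{Deferred Proofs}

\begin{remark}\label{rem:repeat}
A random variable that is at most $O(n)$ and has expectation $\Omega(1)$ is positive with probability $\Omega(1/n)$. If it can be sampled in expected polynomial time, we can find a positive outcome by repetition. All auxiliary constants below are taken to be rational.
\end{remark}

\subsection{Graph powers}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
In both cases $\Delta_h\le K$. We have $|N_k[v]|\le\Delta_h^2\le R^2$ in the first case and $|N_3[v]|\le R^3$ in the second. Every node of $N_k[v]$ is within distance $r$ of some node of $N_h[v]$. Two nodes of a $k$-independent set cannot be within distance $r$ of the same node. Hence such a set has at most $|N_h[v]|\le K$ nodes in $N_k[v]$.

Now let $k=2r+1$. For an ordered pair $(p,q)$ of adjacent nodes of $G$, put
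\[
T_{pq}=\{v:\ \dist(v,p)\le r,\ \dist(v,q)=\dist(v,p)+1\}.
\]
If $v\in T_{pq}$, some path of length at most $h$ starts at $v$ and ends with the step $(p,q)$. So $v$ lies in at most $\Delta_h\le K$ of these sets. The sets $T_{pq}$ and $T_{qp}$ are disjoint and their union is a clique of $G^k$, whence $y(T_{pq})\,y(T_{qp})\le\frac14$.

Let $Z_{pq}=\sum_{v\in T_{pq}}a_vy_v$ and $F_{pq}=\sum_{v\in T_{pq}}a_v^2y_v$. By Cauchy--Schwarz, $Z_{pq}^2\le y(T_{pq})F_{pq}$, and therefore
\[
Z_{pq}Z_{qp}\le\tfrac12\sqrt{F_{pq}F_{qp}}\le\tfrac14(F_{pq}+F_{qp}).
\]
If $u$ and $v$ are adjacent in $G^k$, a middle edge $pq$ of a shortest path from $u$ to $v$ has $u\in T_{pq}$ and $v\in T_{qp}$. The left side of~\eqref{eq:inter} is thus at most
\[
\sum_{(p,q)}Z_{pq}Z_{qp}\le\frac12\sum_{(p,q)}F_{pq}\le\frac K2\sum_va_v^2y_v .\qedhere
\]
\end{proof}

\subsection{Shared anchors}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
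Put $m=|H|$. We construct a random independent set $S\subseteq W$ with $\E[\,|S|-L|\phi(S)|\,]=\Omega(m)$, which suffices by Remark~\ref{rem:repeat}.

For nonempty $T\subseteq H$ let $W_T=\{v\in W:T\subseteq\phi(v)\}$, and write $W_o$ for $W_{\{o\}}$. Each $W_T$ lies in a neighborhood, so $|X\cap W_T|\le K$ and $y(W)\le Km$. Let $P\ge1$ be a constant, depending only on $b,c,L$, that is fixed in Case~1. A node $v\in X\cap W$ is \emph{crowded} if
\begin{equation}\label{eq:crowd}
|X\cap W_T|>PR^{b-|T|}
\end{equation}
for some $T\subseteq\phi(v)$ with $|T|\ge2$. This event is determined within distance $2$ of $v$ in $\Gamma$. Let $W'$ consist of the $v\in W$ with $\Pr[v\in X\text{ and $v$ is crowded}]\ge y_v/2$.

\medskip\noindent\textbf{Case 1: $y(W')\ge cKm/2$.}
For every $v\in W'$, fix a set $T_v\subseteq\phi(v)$ of size at least two such that, with probability at least $2^{-b-1}y_v$, we have $v\in X$ and~\eqref{eq:crowd} holds for $T_v$. Let $\eta=c/(16L(1+b2^b))$.

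Independently for each $T$ with $W_T\ne\emptyset$, draw a copy $X_T$ of $X\cap W_T$. Then \emph{open} $T$ with probability $\eta$ if $|T|=1$, and with probability $\eta|X_T|/K$ otherwise. The expected total size of the open sets is at most
\[
\eta m+\eta b2^b\,y(W)/K\le cm/(16L).
\]
A node $v\in W'$ \emph{uses} the set $T_v$ and the singletons in $\phi(v)\setminus T_v$. It is \emph{alive} if every set $T$ that it uses is open and has $v\in X_T$. With $j=|T_v|$, this has probability
\[
p_v\ge 2^{-b-1}y_v\cdot\frac{\eta PR^{b-j}}K\cdot\Big(\frac{\eta c}R\Big)^{b-j}\ge P\,2^{-b-1}(\eta c)^b\,\frac{y_v}K .
\]
Fix $P=(2/(\eta c))^b$, so that $p_v\ge y_v/(2K)$. Using independent coins, \emph{keep} each alive $v$ with probability $y_v/(2Kp_v)$. Overall, $v$ is kept with probability $y_v/(2K)$.

Two adjacent nodes that use a common set are never both alive. Two nodes that use no common set are kept independently. So, given that $v$ is kept, it has a kept neighbor with probability at most $y(N(v))/(2K)\le\frac12$. Let $S$ be the set of kept nodes without kept neighbors. Then $\E|S|\ge y(W')/(4K)\ge cm/8$. All anchors of $S$ lie in open sets, so $L\,\E|\phi(S)|\le cm/16$. This finishes the case.

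\medskip\noindent\textbf{Case 2: $y(W')<cKm/2$.}
Let $Y$ be the set of uncrowded nodes of $X\cap(W\setminus W')$, and let $\bar y_v=\Pr[v\in Y]$. Having defined $Y$, we remove $W'$ from $W$ and from all the sets $W_T$. Then, for all $v\in W$ and all nonempty $T$,
\begin{equation}\label{eq:Y}
\bar y_v\ge\frac c{2R},\qquad \frac{cKm}4\le\bar y(W)\le Km,\qquad |Y\cap W_T|\le PR^{b-|T|}.
\end{equation}
A sample of $X$ on a ball of radius $5$ determines $Y$ on the concentric ball of radius $3$. Set
\[
M=2L,\qquad c_1=\frac{(c/4)^M}{4M^2},\qquad\gamma=\frac1{4M^2},\qquad\zeta=\frac{\gamma c_1}4 .
\]
Choose constants $\frac12=\delta_0>\delta_1>\dots>\delta_{M^2}>0$, each sufficiently small in terms of the preceding one and of $b,c,L$. The integer $R$ is large in terms of all of these.

\smallskip\noindent\emph{Step 1: a family of stars.}
Call $\phi_1(v)$ the \emph{center} of $v$ and its other $b-1$ anchors its \emph{hubs}. A \emph{star} is a tuple $\beta=(v_1,\dots,v_M)$ of nodes of $W$ with a common center and with positive \emph{mass}
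\[
\nu(\beta)=K^{-M}\Pr[v_1,\dots,v_M\in Y].
\]
The nodes of a star form an independent set. By Jensen's inequality, the total mass is
\[
\sum_{o\in H_1}\E\big(|Y\cap W_o|/K\big)^M\ge(c/4)^Mm.
\]
We discard stars in three rounds.

First, discard the stars in which two entries have a common hub. By~\eqref{eq:Y} with $|T|=2$, their mass is at most $mM^2bP/R$. This is less than half of the total when $R$ is large. Each remaining star has $M$ distinct nodes and $M(b-1)$ distinct hubs.

Second, let $\sigma(v,w)=\Pr[w\in Y\mid v\in Y]$. A star has fewer than $M^2$ values $\sigma(v_i,v_j)$ with $i\ne j$, so these values miss one of the intervals $[\delta_{l+1},\delta_l)$. Hence some such interval $[\delta',\delta)$ is missed by remaining stars of total mass at least $2c_1m$. Discard the other stars, and define
\[
\beta_i=\{v_j:\ \sigma(v_i,v_j)\ge\delta\}.
\]
Then $v_i\in\beta_i$, and every entry $v_j\notin\beta_i$ has $\sigma(v_i,v_j)<\delta'$.

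Third, let $\theta=c_1\delta^M/(M2^M)$, and discard $\beta$ if $\Pr[\beta_i\subseteq Y]<\theta\bar y_{v_i}$ for some $i$. To bound the loss, fix $i$, the node $v=v_i$, and the set $J$ of positions occupied by $\beta_i$. The values $\sigma(v,w)$ with $w\in W_{\phi_1(v)}$ sum to at most $K$. So the other positions of $J$ can be filled in at most $(K/\delta)^{|J|-1}$ ways. For each filling that causes a discard, the sum of $\nu$ over the entries outside $J$ is at most $K^{-|J|}\theta\bar y_v$. The loss is therefore at most $M2^M\theta\delta^{-M}\bar y(W)/K\le c_1m$.

The family $\mathcal B$ that remains has $\nu(\mathcal B)\ge c_1m$. In the rest of this proof, implicit constants may depend on $b,c,L,\delta$, but not on $\delta'$ or $R$.

\smallskip\noindent\emph{Step 2: sampling.}
Independently for every $u\in H_2\cup\dots\cup H_b$, draw a copy $Y_u$ of $Y$ on the ball of radius $3$ around $u$. Also, independently, \emph{open} $u$ with probability $\zeta$. A star $\beta\in\mathcal B$ is \emph{alive} if, for every $i$ and every hub $u$ of $v_i$,
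\begin{equation}\label{eq:alive}
u\text{ is open and }\beta_i\subseteq Y_u .
\end{equation}
Note that $\beta$ lies within distance $3$ of $u$. These conditions concern distinct hubs, and each has probability at least $\zeta\theta\bar y_{v_i}$. Multiply these bounds and apply~\eqref{eq:Y} to all factors but one. This shows that $\beta$ is alive with probability
\[
p(\beta)=\Omega\big(\bar y_{v_1}R^{1-M(b-1)}\big)=\Omega(R)\cdot K^{-M}\bar y_{v_1}\ge\nu(\beta).
\]
Using independent coins, \emph{keep} each alive star with probability $\gamma\nu(\beta)/p(\beta)$. Overall, $\beta$ is kept with probability $\gamma\nu(\beta)$.

A \emph{clash} is an ordered pair $(\beta,\beta')$ of distinct kept stars such that $\beta'$ meets $N[\beta]$. Stars without a common hub are kept independently, and the stars meeting $N[\beta]$ have mass at most $M\bar y(N[\beta])/K\le M^2$. So the expected number of clashes without a common hub is at most $\gamma^2M^2\nu(\mathcal B)=\gamma\nu(\mathcal B)/4$.

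\smallskip\noindent\emph{Step 3: clashes with a common hub.}
We claim that, possibly after exchanging its two stars, every such clash has one of two types:
\begin{enumerate}
\item[(a)] $\beta'$ contains a node of $\beta$;
\item[(b)] $\beta'$ contains nodes $v'$ and $w'$ such that $v'\in N(\beta)$, some hub of $w'$ is a hub of $\beta$, and $\sigma(w',v')<\delta'$.
\end{enumerate}
Indeed, if (a) fails, there are adjacent nodes $v\in\beta$ and $v'\in\beta'$. Let $u$ be a hub of both the $i$-th entry of $\beta$ and the $j$-th entry of $\beta'$. By~\eqref{eq:alive}, the independent set $Y_u$ contains $\beta_i\cup\beta'_j$. So $v\notin\beta_i$ or $v'\notin\beta'_j$, which gives (b) for one of the two orders.

Fix $\beta$. Condition on the outcomes at its hubs and on its being kept. For $w\in W$, let $t(w)$ be the number of hubs of $w$ that are hubs of $\beta$. Put $f(w)=\bar y_w^{-t(w)}$ if $w\in Y_u$ for each of these hubs $u$, and $f(w)=0$ otherwise. In particular, $f(w)=1$ if $t(w)=0$. The outcomes at other hubs are unaffected by the conditioning. Hence a star $\beta'\neq\beta$ is kept with conditional probability at most
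\begin{equation}\label{eq:cond}
(\zeta\theta)^{-Mb}\,\nu(\beta')\prod_{w\in\beta'}f(w).
\end{equation}

Let $t\ge1$. A node with $t(w)=t$ and $f(w)>0$ lies in $Y_u\cap W_T$, where $T$ is one of $O(1)$ sets of $t$ hubs of $\beta$ and $u\in T$. By~\eqref{eq:Y} there are $O(R^{b-t})$ such nodes, and $O(R^{b-t-1})$ of them have any given center $o$. Each has $f(w)=O(R^t)$ and $\bar y_wf(w)=O(R^{t-1})$. Consequently
\begin{equation}\label{eq:sums}
\sum_{w:\,t(w)\ge1}f(w)=O(KR),\qquad
\sum_{\substack{w\in W_o\\ t(w)\ge1}}f(w)=O(K),\qquad
\sum_{\substack{w\in W_o\\ t(w)\ge1}}\bar y_wf(w)=O(K/R).
\end{equation}
The middle bound gives $\sum_{w\in Y\cap W_o}f(w)=O(K)$ for every realization of $Y$. Let $F$ be a set of one or two nodes with a common center. Expanding the definition of $\nu$ and summing over the other entries, we see that the sum of~\eqref{eq:cond} over the stars containing $F$ is
\[
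O\Big(K^{-|F|}\Pr[F\subseteq Y]\prod_{w\in F}f(w)\Big).
\]
For type (a), take $F=\{v\}$ with $v\in\beta$. Since $t(v)\ge1$, the last bound in~\eqref{eq:sums} gives a total of $O(1/R)$.

For type (b), take $F=\{v',w'\}$, for which $\Pr[F\subseteq Y]\le\delta'\bar y_{w'}$. As $|N(\beta)|\le MKR$, the first bound in~\eqref{eq:sums} gives $\sum_{v'\in N(\beta)\cap W}f(v')=O(KR)$. The total is then at most
\[
O(K^{-2})\sum_{v'\in N(\beta)\cap W}f(v')\sum_{\substack{w'\in W_{\phi_1(v')}\\ t(w')\ge1}}\delta'\bar y_{w'}f(w')
=O\Big(K^{-2}\cdot KR\cdot\frac{\delta'K}R\Big)=O(\delta').
\]
Now remove the conditioning and sum over $\beta$. The expected number of clashes with a common hub is $O(\delta'+1/R)\cdot\gamma\nu(\mathcal B)$. By the choice of $\delta'$ and $R$, it is at most $\gamma\nu(\mathcal B)/4$.

\smallskip\noindent\emph{Step 4: conclusion.}
Let $n_*$ be the number of kept stars that are in no clash, and let $S$ be their union. Every other kept star is the first member of a clash, so $\E n_*\ge\gamma\nu(\mathcal B)/2\ge2\zeta m$. The set $S$ is independent and has $2Ln_*$ nodes. Its anchors are at most $n_*$ centers together with some open hubs. Hence
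\[
\E\big[\,|S|-L|\phi(S)|\,\big]\ge L\,\E n_*-L\zeta m\ge L\zeta m.\qedhere
\]
\end{proof}

\subsection{Cheap sets}

\begin{proof}[Proof of Lemma~\ref{lem:cheap}]
Only nodes in the support of $z$ are considered. For large $R$, each has $z_v\le\xi/2$. The hypothesis $z(N(v))\le1$ gives
\begin{equation}\label{eq:lip}
e(A,V)\le z(A),\qquad e(A\cup B)\le e(A)+2z(B).
\end{equation}
If some $v$ has $z(N(v))\le\xi/2$, then $e(N[v])\le\xi$ and $S=\{v\}$ works. Assume that there is no such node.

\smallskip\noindent\emph{Choosing anchors.}
Form $H_1,\dots,H_b$ by placing each node $u$ in each $H_j$ independently with probability $z_u$. For a node $v$, start from $A_0=N(v)$ and do the following for $j=1,\dots,b$. Sort the nodes $u\in N(v)$ by decreasing $z(N(u)\cap A_{j-1})$, breaking ties in a fixed way. Take the shortest prefix of $z$-mass at least $\xi/2$; its mass is at most $\xi$. If $H_j$ misses this prefix, give up on $v$. Otherwise choose $\phi_j(v)$ in their intersection and put $A_j=A_{j-1}\setminus N(\phi_j(v))$.

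Let $W$ be the set of nodes that receive all $b$ anchors. Fix $v\in W$ and let $d_j=z(A_{j-1})-z(A_j)$. A node $u\in N(v)$ outside the $j$-th prefix has $z(N(u)\cap A_b)\le d_j$, so $e(A_b)\le\xi+d_jz(A_b)$. With $d=\min_jd_j$ we obtain
\begin{equation}\label{eq:resid}
e\big(N(v)\setminus N(\phi(v))\big)\le\xi+d\,\big(z(N(v))-bd\big)\le\xi+\frac{z(N(v))^2}{4b}.
\end{equation}

Given the earlier steps, each step succeeds with probability at least $1-\exp(-\xi/2)\ge\xi/4$. So $\E z(W)\ge q\,z(V)$ with $q=(\xi/4)^b$, while $\E|H|=b\,z(V)$. By Remark~\ref{rem:repeat} we find an outcome with $z(W)>q|H|/(2b)$. Then $H\ne\emptyset$ and $y(W)\ge cKz(W)\ge\frac{cq}{2b}K|H|$.

Apply Lemma~\ref{lem:anchors} with the constant $cq/(2b)$ and with $L=\xi^{-1-2/\xi}$. It gives a nonempty independent set $S_0\subseteq W$ such that $Z=N(\phi(S_0))$ has $z(Z)\le|S_0|/L$.

\smallskip\noindent\emph{Thinning.}
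It remains to control the edges between the neighborhoods of different nodes of $S_0$. Let $g(u)=\sum_{v\in S_0}z(N(u)\cap N(v))$. By~\eqref{eq:lip},
\[
\sum_uz_ug(u)=\sum_{v\in S_0}e(N(v),V)\le|S_0|.
\]
For a number $p$, call $u$ \emph{light} if $g(u)\le\xi/p$, \emph{heavy} if $g(u)>1/(\xi p)$, and \emph{medium} otherwise. The sets of medium nodes for $p=\xi^{2i}$, $1\le i\le1/\xi$, are disjoint. So we can fix one of these values of $p$ whose set $B$ of medium nodes satisfies $\sum_{v\in S_0}z(N(v)\cap B)\le\xi|S_0|$.

Let $S$ contain each node of $S_0$ independently with probability $p$, and let $C_v$ be the set of light nodes in $N(v)\setminus Z$. Then $N[S]$ is covered by $\bigcup_{v\in S}C_v$ and four more sets: $Z$, the heavy nodes, $N(S)\cap B$, and $S$. Each of the four has expected $z$-mass at most $\xi p|S_0|$. Moreover,
\[
\sum_{w\in S_0}e(C_v,C_w)\le\sum_{u\in C_v}z_ug(u)\le\xi/p\qquad\text{for every }v\in S_0.
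\]
By~\eqref{eq:lip} and~\eqref{eq:resid},
\begin{align*}
\E\,e(N[S])&\le p\sum_{v\in S_0}e(C_v)+p^2\sum_{v\neq w}e(C_v,C_w)+8\xi p|S_0|\\
&\le p\sum_{v\in S_0}\Big(\frac{z(N(v))^2}{4b}+10\xi\Big).
\end{align*}
Thus the right side of the inequality in the lemma exceeds its left side by at least $\xi p$ in expectation. By Remark~\ref{rem:repeat} we find an outcome in which the difference is positive, and then $S\ne\emptyset$.
\end{proof}

\subsection{Weight bounds}

\begin{proof}[Proof of Theorem~\ref{th:round}]
We may assume that $1/\eps\ge2$ is an integer, and it is enough to obtain the ratio $(\kappa/(4b)+O(\eps))K$. At the cost of a factor $(1+\eps)^2$, round the weights down so that $x_v=(1+\eps)^{2i_v}$ with $i_v\in\mathbb Z$. Compute an optimal local solution. Let $q$ be the least integer with $(1+\eps)^{-2q}\le\eps$, and let $\lambda=(1+\eps)^{-q/\eps}$. Choose $\xi\le\eps\lambda^2/19$ with $1/\xi\in\mathbb N$.

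\smallskip\noindent\emph{One band.}
Suppose that the nodes of $U$ have $y_v\ge\eps/R$ and, after a common scaling, $x_v=a_v^2$ with rational $a_v\in[\lambda,1]$. We show that Algorithm~\ref{alg} returns an independent set $I_U$ with
\begin{equation}\label{eq:band}
\sum_{v\in U}x_vy_v\le\Big(\frac1{4b}+\eps\Big)\kappa K\,x(I_U).
\end{equation}
Let $\psi(s)=\sum_{i=1}^s\ell(i)$. Then $\psi(0)=\psi(1)=0$, and $s\ell(s)-\psi(s)=\sum_{j=2}^s(j-1)/j\le s$. Consider the potential
\[
\Phi=2\sum_{v\in U}a_vz_v-e(V)-2\xi\sum_{v\in U}z_v^0\,\psi(s_v).
\]
By~\eqref{eq:inter}, with $a$ extended by zero, initially $\Phi\ge\sum_{v\in U}x_vy_v/(\kappa K)$. At termination $\Phi=0$.

A decrement of $s_v$ changes $\Phi$ by $2z_v^0(\xi\ell(s_v)-\rho_v)>0$. An increment changes it by $2z^0_v(\rho_v-\xi\ell(s_v+1))\ge\xi z_v^0$. An increment also requires $\xi\ell(s_v)<1$, so all multiplicities stay below a constant $s_*$ that depends only on $\xi$.

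When neither update applies, every $v$ with $s_v>0$ satisfies
\[
0\le\rho_v\le\xi(\ell(s_v)+1).
\]
In particular $z(N(v))\le a_v\le1$. Since also $z_v\le2s_*y_v/K$, Lemma~\ref{lem:cheap} applies with $c=\min\{\eps,1/(2s_*)\}$, which does not depend on $R$. Let $S$ be the set it returns, and let $B$ be the part of $N[S]$ in the support of $z$. Note that $z(B)\le2|S|$. The commitment lowers $\Phi$ by
\begin{align*}
e(B)+2\sum_{v\in B}z_v^0\big(s_v\rho_v-\xi\psi(s_v)\big)
&\le e(B)+4\xi z(B)\\
&\le\sum_{v\in S}\Big(\frac{a_v^2}{4b}+19\xi\Big)\le\Big(\frac1{4b}+\eps\Big)x(S).
\end{align*}
Summing over the commitments proves~\eqref{eq:band}.

A multiplicity that reaches zero stays zero. Hence the output is independent and there are at most $n$ commitments. For fixed $R$ we have $|\Phi|=O(n)$ and $z_v^0=\Omega(1)$. So between two commitments there are $O(n)$ increments, and therefore $O(n)$ decrements. The expected running time is polynomial.

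\smallskip\noindent\emph{All bands.}
Let $V^*=\{v:y_v\ge\eps/R\}$ and $F=\sum_{v\in V^*}x_vy_v$. Place $v\in V^*$ in layer $\lfloor i_v/q\rfloor$. Discard the residue class of layers modulo $1/\eps$ that contributes least to $F$. The maximal runs of remaining layers are the bands. Within a band, weights differ by a factor of at most $\lambda^{-2}$. Between bands, they differ by a factor of at least $1/\eps$.

Process the bands from heaviest to lightest. In each, remove the neighbors of the nodes already chosen and run Algorithm~\ref{alg} on the rest. Let $I$ be the union of the outputs. The nodes $u$ that a chosen node $v$ removes from later bands satisfy $\sum x_uy_u\le\eps x_v\,y(N(v))\le\eps Kx_v$. With~\eqref{eq:band}, this gives
\[
(1-\eps)F\le\Big(\frac\kappa{4b}+2\eps\Big)K\,x(I).
\]
Finally, the greedy independent set $I_0$, built in order of decreasing weight, has $x(I_0)\ge x(V)/(KR)$. So
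\[
\alpha(\Gamma)\le F+\eps\,x(V)/R\le F+\eps K\,x(I_0).
\]
The heavier of $I$ and $I_0$ has the required weight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ratio}]
By Proposition~\ref{prop:power}, Theorem~\ref{th:round} applies to $G^k$ with $b=2$ and $R=K=D$. We take $\kappa=1$ for even $k$ and $\kappa=\frac12$ for odd $k$. For the last claim we take $b=3$, $\kappa=\frac12$ and $R=\lfloor\sqrt D\rfloor\ge\Delta+1$, so that $K\le D$. In each case $\kappa/(4b)=c_k$. Rank the nodes of the resulting set first.
\end{proof}

\subsection{Hardness}

An instance of $t$-CSP has variables over an alphabet of size $Q$, and constraints that each list the allowed tuples of labels on $t$ distinct variables. Its value is the largest fraction of constraints satisfied by one assignment.

\begin{theorem}[{Minzer and Zheng~\cite[Theorem~1.4]{MZ}}]\label{th:MZ}
For every $t\ge2$, every $\xi>0$ and all sufficiently large $Q$, it is NP-hard to distinguish $t$-CSP instances of value at least $1-\xi$ from those of value at most $Q^{1-t+\xi}$.
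\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Fix a small $\xi>0$ and let $\Delta$ be large. Constants in $O(\xi)$ depend only on $k$. Put
\[
b=h+1,\qquad t=2b,\qquad Q=\lfloor\Delta^{1-4\xi}\rfloor .
\]
Let $p$ be the largest prime not exceeding $(\Delta-1)^r/t$. By the prime number theorem $p=(1-o(1))\Delta^r/t\ge Q$, so we may regard the alphabet as a subset of $\mathbb F_p$.

For even $k$, let $C=1$ and $J=\mathbb F_p$. For odd $k$, let $C=\lfloor(1-\xi)\Delta\rfloor$ and $J=\{0,2,\dots,p-3\}\subset\mathbb F_p$; in this case no two elements of $J$ differ by $1$ in $\mathbb F_p$. The elements of $J\times\{1,\dots,C\}$ are called \emph{slots}. Their number $d$ satisfies
\begin{equation}\label{eq:d}
d\le\Delta^{b-1},\qquad d/2\ge(1-O(\xi))\,c_k'\Delta^h,
\end{equation}
because $c_k'$ equals $1/(4b)$ for even $k$ and $1/(8b)$ for odd $k$. Take an instance from Theorem~\ref{th:MZ} with $n_0$ variables.

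\smallskip\noindent\emph{Step 1: few allowed tuples.}
In a no-instance, a uniformly random assignment shows that the average constraint allows at most $Q^{1+\xi}$ tuples. If the average is larger, we answer yes. Otherwise, at most a $\xi$ fraction of the constraints allow more than $F=\Delta^{1-2\xi}\ge Q^{1+\xi}/\xi$ tuples. Make those constraints unsatisfiable. A yes-instance still has value at least $1-2\xi$.

\smallskip\noindent\emph{Step 2: few occurrences.}
Let $m=\lceil dn_0/\xi\rceil$. Replace a variable that occurs in a fraction $f$ of the constraints by $\lceil(1+\xi)fm/d\rceil$ copies. The total number of copies is $n_1\le(1+2\xi)tm/d$. Draw $m$ constraints independently and uniformly, and place each on independent uniform copies of its variables. Then delete every drawn constraint that contains a copy occurring more than $d$ times. Let $\mathrm{opt}$ be the largest number of remaining constraints that can be satisfied together.

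Each copy occurs at most $d/(1+\xi)$ times in expectation. By the Chernoff bound, a given draw is deleted with probability at most $\xi$ when $\Delta$ is large. For a yes-instance, Markov's inequality then gives $\mathrm{opt}\ge(1-30\xi)m$ with probability at least $0.9$.

For a no-instance, fix an assignment to the copies. Choosing one random copy of each variable turns it into a random assignment to the original instance. Since the variables of a constraint are distinct, each draw is satisfied with probability at most $Q^{1-t+\xi}$. For an integer $l\ge2m/d$, a union bound gives
\[
\Pr[\mathrm{opt}\ge l]\le Q^{n_1}\binom ml Q^{(1-t+\xi)l}\le Q^{n_1}\big(2d\,Q^{1-t+\xi}\big)^l\le Q^{\,n_1-(b-O(\xi))l}.
\]
The last step uses $2d\le Q^{b-1+O(\xi)}$ and $t=2b$. As $n_1\le(2+4\xi)bm/d$ and $m/d\ge1/\xi$, we get $\mathrm{opt}\le(2+O(\xi))m/d$ with probability at least $0.9$. From now on the copies are called variables.

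\smallskip\noindent\emph{Step 3: the graph.}
Each variable $w$ receives its own set of \emph{ports}, indexed by $\mathbb F_p^2\times\{1,\dots,C\}$. Join $(s,u,j)$ to $(s,u+1,j')$ whenever $j<j'$. Every port is then adjacent to $C-1$ ports. For each label $a$, choose an injection $\iota_{w,a}$ from the constraints containing $w$ to the slots. We specify these injections below.

For each constraint $\omega$ and each tuple it allows, create a \emph{root}. If the tuple gives the label $a$ to $w$ and $\iota_{w,a}(\omega)=(i,j)$, the root \emph{owns} the ports
\[
\{(s,\,as+i,\,j):s\in\mathbb F_p\}
\]
of $w$. In total it owns $tp\le(\Delta-1)^r$ ports. Give each root a private complete $(\Delta-1)$-ary tree of depth $r-1$, which for $r=1$ is the root alone. Join each port that it owns to one leaf, using at most $\Delta-1$ ports per leaf. Roots have weight $1$. All other nodes have weight $1/n$, where $n$ is the order of the resulting graph $G$.

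Tree nodes have degree at most $\Delta$. So do ports, provided that each has at most $\xi\Delta$ owners. Fix $w$ and choose its injections independently and uniformly. For a given port and label $a$, at most one slot yields a line of slope $a$ through that port. Each constraint receives this slot with probability $1/d$. The numbers $O_a$ of owners of the port that give $w$ the label $a$ are therefore independent, lie in $[0,F]$, and satisfy $\sum_a\E O_a\le dF/d=F$. Using $\exp(u)\le1+2u$ on $[0,1]$, we get
\[
\Pr\Big[\sum_aO_a>\xi\Delta\Big]\le\exp(2-\xi\Delta/F)=\exp(2-\xi\Delta^{2\xi}).
\]
The variable has at most $\Delta^k$ ports, so suitable injections exist for large $\Delta$. They can be found by a search of constant size for each variable.

\smallskip\noindent\emph{Step 4: the gap.}
On a path between two roots, the first port is owned by the first root and the last port by the second. Each of these ports is at least $r$ steps from its end of the path. Hence two roots are within distance $k$ exactly when they own a common port or, for odd $k$, two adjacent ports.

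Suppose that two roots give different labels $a\neq a'$ to a variable, with slots $(i,j)$ and $(i',j')$, where $j\le j'$. If $j=j'$, solving $as+i=a's+i'$ gives a common port. If $j<j'$, solving $as+i+1=a's+i'$ gives adjacent ports. So the roots are within distance $k$.

Suppose instead that two distinct roots agree on all their common variables. Then they belong to different constraints, so at each common variable they have equal slopes and different slots. They own no common port. Adjacent ports would require $k$ odd and $i'=i\pm1$, which the choice of $J$ excludes. So the roots are at distance greater than $k$.

The $k$-independent sets of roots are thus exactly the consistent families of allowed tuples, and $\mathrm{opt}\le\alpha(G^k)\le\mathrm{opt}+1$. By Step~2, the bounds on $\alpha(G^k)$ in the two cases differ by a factor of at least $(1-O(\xi))d/2$. By~\eqref{eq:d}, this exceeds $(c_k'-\eps)\Delta^h$ for small $\xi$. An algorithm with that ratio, repeated a constant number of times, would decide the problem of Theorem~\ref{th:MZ} with bounded error.
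\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pack}]
The intersection graph of the sets is a $(b,R)$-graph, so Theorem~\ref{th:round} with $\kappa=1$ gives the upper bound. For the lower bound, use the preceding reduction with $k=2(b-1)$ and $\Delta=R$, and take for each root the set of ports that it owns. These sets have size at most $R^{b-1}$, every port lies in at most $R$ of them, and the largest packing has size $\mathrm{opt}$. The gap is $(1-O(\xi))R^{b-1}/(4b)$.
\end{proof}

\end{document}
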